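# Counting wins and pivoting gives a constant-factor approximation for series-parallel ranking and cograph editing

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how to explain a round-robin tournament with draws by a series-parallel partial order while contradicting as few results as possible. We give a deterministic polynomial-time algorithm whose approximation ratio is an absolute constant. The algorithm allows any number of different kinds of draws. In particular, it is a constant-factor approximation for unweighted cograph editing, directed cograph editing and symbolic ultrametric editing. The guarantee extends to weights that satisfy probability constraints. Both the ratio and the degree of the polynomial are very large. Finally, we show that series-parallel ranking and cograph editing are APX-hard, so unless P = NP neither has a polynomial-time approximation scheme.

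## 1 Introduction

Suppose that every two of $n$ players meet once and that a game may end in a draw. A linear ranking cannot explain a draw, so it is natural to allow a richer summary. Split the players into two groups, declare either that one group beats the other or that all games between them are drawn, and continue inside each group. The summaries obtained this way are the *series-parallel partial orders* [20]. We want one that contradicts few results.

More generally, a *table* on a set $V$ gives every pair of vertices an *outcome*. The outcome is either *decisive* (one of the two beats the other) or an *undirected label* from an arbitrary set. A table is *decomposable* if there is a rooted binary tree with leaf set $V$ in which every internal node, with children having leaf sets $A$ and $B$, is of one of two kinds:

- all pairs between $A$ and $B$ have the same undirected label, or
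- every vertex of one of the two sets beats every vertex of the other.

The problem FIT-DECOMPOSABLE asks for a decomposable table that differs from a given table on as few pairs as possible. It has the following special cases.

| Outcomes | Decomposable tables |
|---|---|
| decisive only | linear orders |
| decisive, and one undirected label | series-parallel orders [20] |
| two undirected labels | cographs, the graphs with no induced four-vertex path [8] |
| decisive, and two undirected labels | directed cographs [9] |
| undirected labels only | symbolic ultrametrics [4] |

The first row is the feedback arc set problem in tournaments. Ailon, Charikar and Newman [1] approximated it within a factor of 3 by pivoting. Coppersmith, Fleischer and Rudra [7] proved that ordering by number of wins is a 5-approximation, and Kenyon-Mathieu and Schudy [16] gave a PTAS.

Much less is known for the other rows. Series-parallel orders have been fitted to ordering data heuristically [18]. Cograph editing is the most studied case, partly because error-free orthology relations between genes are cographs [15]. It is NP-hard [17] and has polynomial kernels [14, 10]. Natanzon, Shamir and Sharan [19] obtained a constant ratio for graphs of bounded degree. For arbitrary pair weights, Dondi, Lafond and El-Mabrouk [12] gave an $n$-approximation and ruled out a constant ratio under the Unique Games Conjecture. If induced paths on five vertices are forbidden instead, the edge deletion problem has no $\mathrm{poly}(\mathrm{OPT})$-approximation unless P = NP [3]. A constant ratio is known for ordinary ultrametrics [6], where the labels must be monotone along every path from the root. To our knowledge, no constant ratio was known for any of the last four rows.

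We give one algorithm, WINS-PIVOT, that has a constant ratio for all of them. It has three steps.

1. It orders the vertices by wins minus losses. Extending the idea of [7], we show that this order is a linear extension of a solution whose cost is at most 33 times the optimum.
2. It erases pairs until every bounded set of vertices is consistent with some solution. In the terminology of [13], every small sandwich instance becomes solvable.
3. It builds the tree by pivoting.

The pivot is chosen by the triple counting of [1], made deterministic as in [22]. The new difficulty is that the classes defined by a pivot must be cut into pieces, and the pieces interleaved along a path of the tree. Paying a constant multiple of the optimum at every level of the recursion would not give a constant ratio. We construct the pieces from a degree ordering, so that the errors of a recursive call can be charged to pairs that this very call separates.

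Section 2 fixes notation. Section 3 describes and analyzes the algorithm, apart from the construction of the pieces, which is in Section 4. Section 5 proves APX-hardness, and Section 6 lists open problems.

## 2 Preliminaries

The input table is $T$. The *distance* between two tables is the number of pairs on which they differ, and $\mathrm{OPT}$ is the least distance from $T$ to a decomposable table. Every $O(\cdot)$ hides an absolute constant. We fix
$$k=217,\qquad K=1120,\qquad L=2\cdot 10^6 .$$

We identify a tree node with its set of leaves and call its two children its *sides*. A vertex outside a node has the same outcome against all vertices of that node. Decisive pairs, and the nodes that produce them, are said to have the label $\star$. In a decomposable table the relation "beats" is transitive.

The *score* $s(v)$ is the number of losses of $v$ in $T$ minus its number of wins. Order $V$ by increasing score, with ties broken arbitrarily, and write $<$ for this order. A *model* on $S\subseteq V$ is a decomposable table on $S$, together with its tree, in which every decisive pair is won by the earlier vertex. Thus one side of a $\star$-node lies entirely before the other. The restriction of a model to a subset is a model.

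The algorithm will choose a set $F$ of *erased* pairs. All other pairs are *known*, and the label of a known pair is its label in $T$. We say that $u$ is known to $v$ if $uv$ is known. A model is *faithful* if it agrees with $T$ on all its known pairs.

For a set $A$ of pairs, $\deg_A(v)$ is the number of pairs of $A$ containing $v$. We put $f(v)=\deg_F(v)$ and write $F(X,Y)$ for the number of erased pairs between $X$ and $Y$.

We use the following theorem of Chvátal and Szemerédi [5].

**Fact 1** *A digraph with $N$ vertices and minimum outdegree at least $r\ge 1$ has a directed cycle of length at most $2N/(r+1)$.*

## 3 The algorithm for FIT-DECOMPOSABLE

WINS-PIVOT first computes the order $<$ and erases every decisive pair won by the later vertex. It then examines each set of at most $k$ vertices in turn. If the set has no faithful model, it erases all pairs inside the set. From this point on $F$ is fixed, and

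$$\text{every set of at most } k \text{ vertices has a faithful model.}\tag{1}$$

Finally it calls the following procedure on $V$.

**BUILD($S$).**

1. If $S$ contains no known pair, return any tree on $S$, using any label that occurs in $T$.
2. Choose a pivot $p\in S$ by Lemma 3. Let $U$ consist of $p$ and the vertices $v\in S$ with $pv$ erased.
3. Group the vertices of $S\setminus U$ into *classes* according to their outcome against $p$. The label of a class is the label of that outcome. There are at most two classes with label $\star$, one before $p$ and one after it.
4. Cut each class into *pieces* by Lemma 4. Arrange all the pieces in a sequence $Q_1,\dots,Q_m$ by Lemma 5.
5. For each $i$, create a node with sides $Q_i$ and $Q_{i+1}\cup\dots\cup Q_m\cup U$. Give $Q_i$ the same outcome against the other side as it has against $p$.
6. Call BUILD on $U$ and on each $Q_i$.

A call *settles* the pairs whose ends lie in two different sets among $Q_1,\dots,Q_m,U$. No pair is settled twice.

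**Theorem 1** *There is an absolute constant $C$ such that, for every table $T$, WINS-PIVOT returns in deterministic polynomial time a decomposable table at distance at most $C\cdot\mathrm{OPT}$ from $T$. The output uses only labels that occur in $T$.*

**Corollary 1** *The unweighted problems of editing a tournament with draws into a series-parallel order, a graph into a cograph, a digraph into a directed cograph, and an edge-labelled complete graph into a symbolic ultrametric all have polynomial-time $C$-approximations.*

In the weighted problem with *probability constraints*, each pair has a probability distribution on outcomes. A table pays, for each pair, the total probability of the outcomes that it did not choose. This covers the aggregation of several tables into one decomposable table.

**Corollary 2** *FIT-DECOMPOSABLE with probability constraints has a polynomial-time $(2C+1)$-approximation.*

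**Proof.** Let $T$ choose a most probable outcome for every pair. Its weighted cost is at most the weighted optimum. Any other outcome costs at least $1/2$, so $\mathrm{OPT}$ is at most twice the weighted optimum. Each change to $T$ adds at most 1 to the weighted cost. ∎

The proof of Theorem 1 rests on five lemmas. The first concerns the score order.

**Lemma 1** *Some model on $V$ is at distance at most $33\,\mathrm{OPT}$ from $T$.*

Let $W$ be a class with label $c$. An *edge* of $W$ is a known pair inside $W$ whose label is not $c$. Let $d_W(v)$ be the number of edges at $v$.

For a set $A$ of pairs and $\lambda>0$, let $A[\lambda]$ be the set of pairs that, in some class $W$ of some call, are edges at a vertex $v$ with $d_W(v)\le\lambda\deg_A(v)$. For use in the analysis only, put
$$F_1=F[3L],\qquad F_2=F_1[8],\qquad F^*=F\cup F_1\cup F_2 .$$

**Lemma 2** *$|A[\lambda]|\le 4\lambda|A|$. Hence $|F^*|=O(|F|)$.*

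**Lemma 3** *If $S$ contains a known pair, one can find in polynomial time a pivot with $U\neq S$ and the following property. The number of known pairs between $U$ and $S\setminus U$ that step 5 gets wrong is at most twice the number of erased pairs between different classes.*

**Lemma 4** *A class $W$ with label $c$ can be partitioned in polynomial time into pieces $Q$, each with a nonempty* heart *$H(Q)\subseteq Q$, and linearly ordered if $c=\star$, so that the following hold.*

- **(P1)** *$|Q|\le K|H(Q)|$. Either $Q$ is a single vertex, or some vertex of $W$ has an edge to every vertex of $H(Q)$. If $c=\star$ and $Q$ precedes $Q'$, then $H(Q)$ lies entirely before $H(Q')$.*
- **(P2)** *Let $w$ belong to a class of the same call with label other than $c$, and let $y\in H(Q)$ be known to $w$. Then at most $K\cdot F(w,Q)$ vertices $v\in Q$ have $vw$ known with a label different from that of $yw$. None of them is in $H(Q)$.*
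- **(P3)** *If $c=\star$, call a pair $u<v$ in $W$* inverted *when the piece of $v$ precedes that of $u$. The number of edges between different pieces, plus the number of inverted pairs, is at most a constant times the number of pairs of $F^*$ between different pieces of $W$.*

**Lemma 5** *The pieces of all the classes of a call can be arranged in polynomial time so that the following holds. The number of known pairs between different pieces that step 5 gets wrong is at most a constant times the number of pairs of $F^*$ between different pieces.*

**Proof of Theorem 1.** Consider the model of Lemma 1. It disagrees with $T$ on every pair erased at the start. Each later erasure adds at most $\binom k2$ pairs to $F$. The model disagrees with $T$ on at least one of these new pairs, since otherwise its restriction would have been faithful. Hence $|F|\le 33\binom k2\mathrm{OPT}$.

By Lemmas 3 and 5, the number of known pairs that a call gets wrong is at most a constant times the number of pairs of $F^*$ that it settles. Summing over the calls and using Lemma 2, the output is at distance at most $|F|+O(|F^*|)=O(\mathrm{OPT})$ from $T$.

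Erasing takes polynomial time because $k$ is a constant. A call that passes step 1 splits its set into at least two parts, so there are $O(n)$ calls. Every label used in step 5 is the label of a known pair. ∎

The rest of this section proves Lemmas 1, 2, 3 and 5.

**Proof of Lemma 1.** Let $T^*$ be an optimal table, with scores $s^*$, and put $e(v)=|s(v)-s^*(v)|$. Changing one outcome changes two scores by at most 2 each, so $\sum_v e(v)\le4\,\mathrm{OPT}$. We construct a model at distance at most $8\sum_v e(v)$ from $T^*$.

Let $M$ be a node of the tree of $T^*$. The vertices outside $M$ contribute the same amount $o_M$ to $s^*(v)$ for every $v\in M$. Put $a_M=o_M-|M|$ and $b_M=o_M+|M|$. If $v\in M$ lies in $q_M(v)$ undirected pairs of $T^*$ inside $M$, then
$$s^*(v)-a_M\ge q_M(v),\qquad b_M-s^*(v)\ge q_M(v).\tag{2}$$

Send every vertex $v$ down the tree from the root by the following rules.

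- Suppose that side $A$ of $M$ beats side $B$. Then $a_A=a_M$, $b_A=a_B$ and $b_B=b_M$. Send $v$ to $A$ if $s(v)\le b_A$, and to $B$ otherwise.
- Suppose that $M$ is undirected, with sides $|A|\ge|B|$. Then $a_A=a_M+|B|$ and $b_A=b_M-|B|$. Stop $v$ *low* if $s(v)<a_M+|B|/2$, and *high* if $s(v)>b_M-|B|/2$. Otherwise send $v$ to $B$ if $v\in B$, and to $A$ if not.

Build a table on the vertices arriving at each node, from the leaves upwards. At a leaf, rank the arrivals by $<$. At a $\star$-node, let those sent to $A$ beat those sent to $B$. At an undirected node, join those sent to $A$ and those sent to $B$ by the label of the node. Rank the low vertices ahead of this group and the high vertices behind it, both in the order $<$. The result is a model on $V$.

Say that $v$ *deviates* at an internal node $M$ if $v\in M$ arrives at $M$ and is not sent to the side containing it. A vertex deviates at most once, and then $q_M(v)\le 2e(v)$. At a $\star$-node this follows from (2) for the side containing $v$. At an undirected node, (2) gives $e(v)\ge q_M(v)-|B|/2\ge q_M(v)/2$.

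We count three kinds of changed pairs.

*Undirected pairs of $T^*$.* Such a pair changes only if one of its ends deviates at a node containing both. So at most $2\sum_v e(v)$ of them change.

*Decisive pairs that become undirected.* This requires an undirected node $M$ and a vertex $u\notin M$ that is sent from $M$ to its side $A$. The other end of the pair lies in $B$. The vertex $u$ deviated earlier at a $\star$-node, say into the losing side $B'$; the other case is symmetric. Then $s(u)-a_{B'}\le e(u)$. Afterwards $u$ passes an undirected node $M$ only if $s(u)-a_M\ge|B|/2$, and this difference then drops by $|B|$. The difference never increases. So the sizes $|B|$ that $u$ passes sum to at most $2e(u)$, and there are at most $2\sum_v e(v)$ such pairs.

*Decisive pairs that are reversed.* If $u$ beats $v$ in $T^*$ and $v<u$, then $s^*(v)-s^*(u)\le 2\max\{e(u),e(v)\}$. For fixed $u$ and $g\ge0$, let $X$ be the set of vertices $v$ beaten by $u$ with $s^*(v)-s^*(u)\le g$. If $X\ne\emptyset$, take $v\in X$ that beats no member of $X$. Transitivity gives $s^*(v)-s^*(u)\ge|X|$, so $|X|\le g$. The same bound holds with wins and losses exchanged. Charging each pair to the end with larger $e$ gives at most $4\sum_v e(v)$ pairs. ∎

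**Proof of Lemma 2.** The classes containing a vertex $v$ are nested. Consider those in which $d_W(v)\le\lambda\deg_A(v)$. The first, with label $c$, contributes at most $\lambda\deg_A(v)$ edges at $v$. Later ones with label $c$ contribute nothing new. The first one with another label, say $W'$, contributes at most $\lambda\deg_A(v)$ more. By then every known pair at $v$ inside $W'$ has been counted, since its label differs from one of the two labels. Now sum over $v$. ∎

**Proof of Lemma 3.** Let $X(p)$ and $Y(p)$ be the two quantities in the statement for the pivot $p$. Consider the ordered triples $(p,v,u)$ in $S$ such that $pv$ is erased, $up$ and $uv$ are known, and $u$ has different outcomes against $p$ and $v$. Counting them by $p$ gives $\sum_pX(p)$, and counting them by $u$ gives $2\sum_uY(u)$. A vertex with no known pair in $S$ has $X=Y=0$. So some vertex with a known pair has $X(p)\le2Y(p)$. ∎

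Lemmas 4 and 5 both use a simple observation about small sets. Fix a class $W$ with label $c$. The *span* of an edge $uv$ is $\{u,v\}$ if $c\neq\star$. If $c=\star$, it is the interval of $(W,<)$ with ends $u$ and $v$. A nonempty set of edges is *linked* if the intersection graph of its spans is connected.

**Lemma 6** *Let $J$ be the union of the spans of a linked set of edges, and let $P\subseteq J$ contain all their ends. In a faithful model on a superset of $P$, let $M$ be the lowest node containing $P$.*

- **(a)** *The label of $M$ is not $c$.*
- **(b)** *Every vertex $x\in J$ of the model has a label other than $c$ with all vertices of at least one side of $M$. If $x\notin M$, this holds for both sides.*
- **(c)** *Let $y\notin P$ be a vertex of the model that is known to all of $P$ with label $c$. Then $y\notin M$. If $h$ is in the model and $yh$ is known with a label other than $c$, then also $h\notin M$, so $h$ has the same label with all of $P$.*

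**Proof.** (a) Suppose $M$ has label $c$. Then no edge joins its sides, and edges in different sides have disjoint spans. So all the edges lie in one side and $J$ misses the other side. But $P$ meets both sides, a contradiction.

(b) If $x\in M$, use (a). Otherwise $c=\star$ and $x$ lies strictly between two vertices of $P$. So the node separating $x$ from $M$ is not a $\star$-node.

(c) By (a), every vertex of $M$ has a label other than $c$ with some vertex of $P$. Hence $y\notin M$, and $y$ has label $c$ with all of $M$. Therefore $h\notin M$. ∎

Every model used below has at most $k$ vertices, so it exists by (1).

**Proof of Lemma 5.** Let $uv$ be a known pair between two classes, and take a faithful model on $\{u,v,p\}$.

- If both classes have label $\star$, then $p$ lies between $u$ and $v$, and transitivity makes $uv$ decisive. Step 5 gets this pair right in every arrangement.
- If the classes have different labels, the root separates either $u$ or $v$ from the other two vertices. In the first case $uv$ has the label of the class of $u$, and we say that $u$ is *above* $v$. Step 5 then gets the pair right exactly when the piece of $u$ comes first. The second case is symmetric.

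Define a digraph on the pieces, in which $Q$ has weight $|Q|$.

- For pieces whose classes have different labels, draw $Q\to Q'$ if some vertex of $H(Q)$ is above some vertex of $H(Q')$. If no pair between the hearts is known, call $Q,Q'$ *open*.
- In the $\star$-class before $p$, draw an arc from each piece to every later piece. In the $\star$-class after $p$, draw an arc from each piece to every earlier piece.

The remaining pairs of pieces are *neutral*. They lie in one undirected class or in the two different $\star$-classes.

*There is no directed cycle of length at most 72.* Suppose there is one. For each of its arcs choose a vertex in each of the two hearts, witnessing the arc if the labels differ. Add $p$, and for each piece of size more than one add the common neighbor from (P1). This gives at most $3\cdot72+1=k$ vertices.

In a faithful model on these vertices, let the *level* of $x$ be the depth of the lowest common ancestor of $x$ and $p$. By Lemma 6(c), the vertices chosen in one heart have the same level. The level increases strictly along an arc between different labels. It does not decrease along an arc inside a $\star$-class, by (P1) and because $\star$-nodes respect $<$. Every cycle contains an arc of the first kind, a contradiction.

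*Every nonempty set of pieces contains a piece $x$ with $\mathrm{out}(x)\le\mathrm{open}(x)$.* Here $\mathrm{out}(x)$ and $\mathrm{open}(x)$ are the total weights, within the set, of the outneighbors and of the open partners of $x$.

Suppose not, and work inside the set. Let $R_j(x)$ be the set of pieces reachable from $x$ by between 1 and $j$ arcs. Let $\mu(x)$ be the largest value of $\mathrm{out}$ on $\{x\}\cup R_2(x)$. Choose $v$ minimizing $\mu(v)$, and write $\mu=\mu(v)>0$. Every $R_3(x)$ has weight at least $\mu$.

We claim that $R_{36}(v)$ has weight at most $6\mu$. Its members that are not neutral to $v$ have no arc to $v$, so their weight is at most $\mathrm{out}(v)+\mathrm{open}(v)\le2\mu$.

For a member $x$ that is neutral to $v$, let $w_x$ be the first piece outside the class of $v$ on a shortest path from $v$ to $x$. Arcs inside a class are transitive, so $w_x\in R_2(v)$. The label of $w_x$ differs from that of $v$, so $w_x$ is not neutral to any such $x'$. For two such members $x,x'$, possibly equal, the arcs $x\to w_{x'}$ and $x'\to w_x$ cannot both exist. Hence $x$ is an outneighbor or open partner of $w_{x'}$, or $x'$ is one of $w_x$. The total weight $\omega$ of these members therefore satisfies $\omega^2\le2\omega\cdot2\mu$. This proves the claim.

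It follows that for some $1\le i\le 11$, the set $R_{3i+3}(v)\setminus R_{3i}(v)$ has weight at most $\mu/2$. For every $x\in R_{3i}(v)$, the set $R_3(x)\cap R_{3i}(v)$ then has weight at least $\mu/2$. Form a digraph on $R_{3i}(v)$ with these outneighborhoods, and replace each piece by as many copies as its weight. Fact 1 gives a cycle of length at most 24. This yields a closed walk of length at most 72 in the original digraph, a contradiction.

*The arrangement.* Repeatedly take a piece with $\mathrm{out}\le\mathrm{open}$ among the remaining pieces, and put it in the last free position. The sum of $|Q||Q'|$ over backward arcs is then at most the same sum over open pairs. By (P1), an open pair has $|Q||Q'|\le K^2F(Q,Q')$. This pays for all errors on open pairs and backward arcs. The other errors inside a class are edges between pieces or inverted pairs, and (P3) pays for them.

It remains to treat a forward arc $Q\to Q'$ between different labels. There is no 2-cycle, so all known pairs between the hearts have the label $a$ that step 5 assigns. Call $w\in Q'$ *bad* if it is known to some vertex of $H(Q)$ with a label other than $a$. By (P2), a bad vertex is known to no vertex of $H(Q)$ with label $a$.

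If $w$ is not bad, at most $K\cdot F(w,Q)$ known pairs between $w$ and $Q$ are wrong. This follows from (P2) if $w$ is known to some vertex of $H(Q)$, and from (P1) otherwise.

For the same reason, each $y\in H(Q)$ is known with label $a$ to all but $(K+1)F(y,Q')$ vertices of $Q'$. Every bad vertex is among these exceptions. Summing over $y$, there are at most $(K+1)F(Q,Q')/|H(Q)|$ bad vertices. They lie in at most $K(K+1)F(Q,Q')$ pairs with $Q$. ∎

## 4 Cutting a class into pieces

This section proves Lemma 4. Fix a class $W$ with label $c$, and write $d=d_W$. For $v\in W$ put
$$D(v)=d(v)+Lf(v).$$
Let $\Gamma(v)$ be the set of vertices of $W$ joined to $v$ by an edge or by an erased pair. Then $|\Gamma(v)|\le D(v)$ and $f(v)\le D(v)/L$. A *neighbor* of $v$ is a vertex joined to it by an edge.

Call $v$ *frail* if $Lf(v)>D(v)/4$. All edges at a frail vertex are in $F_1$. A vertex that is not frail has $d(v)\ge3D(v)/4$.

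Let $B(t)$ be the set of neighbors $v$ of $t$ with $D(v)\le4D(t)$. Call $t$ a *hub* if $|B(t)|\ge D(t)/4>0$. Order the hubs by increasing $D$, with ties broken arbitrarily, and write $\prec$ for this order.

A *chain* from $x$ to $y$ is a sequence of edges in which consecutive spans intersect, the first span contains $x$, and the last contains $y$. For a hub $t$, let $\rho_t(x,y)$ be the least length of a chain from $x$ to $y$ whose edges have $D\le4D(t)$ at both ends, and let $\rho_t(x,x)=0$. This is a metric, possibly with infinite values. If $t\preceq u$, then $\rho_u\le\rho_t$. Put
$$I(t)=\{x\in W:\rho_t(t,x)\le4\}.$$
If $c=\star$, then $I(t)$ is an interval of $(W,<)$.

**The construction.** The *parent* of a hub $t$ is the first hub $u\succ t$ with $I(u)\cap I(t)\neq\emptyset$, if there is one. In that case $\rho_u(u,t)\le8$. This defines a forest on the hubs. A hub counts as one of its own ancestors.

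A vertex in no set $I(t)$ is a piece by itself, and is its own heart. For every other vertex $v$ define two hubs.

- $\alpha(v)$ is the first hub $t$ with $v\in I(t)$.
- $\beta(v)$ is the first hub $t$ with $v\in I(t)$ and $D(v)\le100D(t)$. If $v$ is frail or there is no such hub, then $\beta(v)=\alpha(v)$.

The *piece* of a tree of the forest consists of the vertices $v$ with $\beta(v)$ in that tree. Its *block* is defined in the same way from $\alpha$. A vertex in no $I(t)$ is also a block by itself.

For a hub $t$, let $H(t)$ be the set of vertices of $B(t)$ that lie in both the piece and the block of the tree of $t$. The heart of the piece of a tree is $H(t)$ for its root $t$. When $c=\star$ we will show that the blocks are intervals, and the pieces are ordered as their blocks are.

The analysis begins by showing that the surroundings of a hub thin out quickly. For a hub $t$, put
$$X_t=\{x\in W: D(x)\le4D(t),\ 4\le\rho_t(t,x)\le13\}.$$

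**Lemma 7** *At most $136D(t)$ vertices $x$ have $\rho_t(t,x)\le8$. Moreover $|X_t|\le216D(t)/L$.*

**Proof.** Let $r=8$ for the first statement and $r=13$ for the second. For each $x$ with $\rho_t(t,x)\le r$, fix a nonempty chain of length at most $r$ from $t$ to $x$ of the kind allowed in $\rho_t$. Let $P_x$ consist of $t$ and the ends of its edges. Then $|P_x|\le2r+1$, and all members of $P_x$ have $D\le4D(t)$.

Let $x,x'$ be within distance 8 of $t$, possibly equal. Apply Lemma 6 to $P=P_x\cup P_{x'}$, in a faithful model on $P\cup\{x,x'\}$. Both $P_x$ and $P_{x'}$ contain $t$, so one of them meets both sides of $M$. By Lemma 6(b), $x\in\Gamma(P_{x'})$ or $x'\in\Gamma(P_x)$. Each of these sets has at most $17\cdot4D(t)$ vertices. So the number $N$ of vertices within distance 8 satisfies $N^2\le2N\cdot68D(t)$.

Now let $x,x'\in X_t$. The set $P_x\cup P_{x'}\cup\{x,x'\}$ has at most 56 vertices, each with $f\le4D(t)/L$. Since $|B(t)|\ge D(t)/4$, some $y\in B(t)$ forms no erased pair with any of them. Add the edge $ty$ to the two chains, and apply Lemma 6 to $P=P_x\cup P_{x'}\cup\{y\}$, in a faithful model on $P\cup\{x,x'\}$.

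Take $z\in P$ on the side of $M$ that does not contain $y$. Then $yz$ is an edge, so $\rho_t(t,z)\le2$. Since $\rho_t(t,x)\ge4$, neither $xy$ nor $xz$ is an edge. The pair $xy$ is known, so it has label $c$. By Lemma 6(b), the pair $xz$ has a label other than $c$ in the model. Hence $xz$ is erased, and likewise so is $x'z$.

Since $z\in P_x\cup P_{x'}$, either $x$ forms an erased pair with a vertex of $P_{x'}$, or $x'$ does with a vertex of $P_x$. Counting as before gives $|X_t|\le2\cdot27\cdot4D(t)/L$. ∎

The next lemma is a Vitali-type covering argument. For $Z\subseteq W$, call a hub $t$ *$Z$-heavy* if $|B(t)\cap Z|\ge|B(t)|/2$. The *shadow* of $Z$ is the union of the sets $I(t_0)$ over all hubs $t_0$ that have a $Z$-heavy ancestor.

**Lemma 8** *The shadow of $Z$ has at most $K|Z|$ vertices.*

**Proof.** For a hub $t$, let $Y(t)$ be the union of the sets $I(t_0)$ over all hubs $t_0$ that have an ancestor $t'\preceq t$ with $\rho_t(t,t')\le2$. We will prove
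$$|Y(t)|\le140D(t).\tag{3}$$

First suppose that $\mathcal H$ is a family of $Z$-heavy hubs, all satisfying (3). Scan it in decreasing order, and select a hub whenever its set $B$ is disjoint from those of the hubs already selected. Each $t'\in\mathcal H$ has $B(t')\cap B(t)\ne\emptyset$ for some selected $t\succeq t'$, and then $\rho_t(t,t')\le2$. So the sets $I(t_0)$, over all $t_0$ with an ancestor in $\mathcal H$, cover at most
$$\sum_{t\text{ selected}}|Y(t)|\le560\sum_{t\text{ selected}}|B(t)|\le K|Z|\tag{4}$$
vertices. Thus (3) implies the lemma.

We prove (3) by induction along $\prec$. Let $t_0$ and $t'$ be as in the definition of $Y(t)$, and consider the forest path from $t_0$ to $t'$. If all its hubs are within $\rho_t$-distance 4 of $t$, then $I(t_0)$ is within distance 8 of $t$.

Otherwise let $t''$ be the last hub on the path at distance at least 5. Its distance is at most 12, so $B(t'')\subseteq X_t$. Also $t''\prec t$. By the induction hypothesis, (4) applies to the family of all these hubs $t''$, with $Z=X_t$. Lemma 7 now gives
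$$|Y(t)|\le136D(t)+216KD(t)/L\le140D(t).\qquad∎$$

**Lemma 9** *Let $u$ be a hub.*

- **(a)** *If $t\prec u$ lies in another tree and $\rho_u(u,t)\le12$, then $t$ has an ancestor $t'$ with $B(t')\subseteq X_u$, and $D(t)<D(u)/2000$.*
- **(b)** *$|H(u)|\ge|B(u)|/2$.*
- **(c)** *If $u$ is not frail, it belongs to the piece of its own tree.*

**Proof.** (a) Climb from $t$. If the current hub is within $\rho_u$-distance 4 of $u$, it lies in $I(u)$. It then has a parent, which precedes $u$ and is within distance 12 of $u$. So the climb reaches a hub $t'\prec u$ at distance between 5 and 12. This hub has $B(t')\subseteq X_u$, and $D(t)\le D(t')\le4|X_u|<D(u)/2000$.

(b) Let $v\in B(u)$. Then $\alpha(v),\beta(v)\preceq u$, and both are within $\rho_u$-distance 5 of $u$. If either is in another tree, then (a) puts $v$ in the shadow of $X_u$. This shadow has at most $216KD(u)/L\le D(u)/8\le|B(u)|/2$ vertices.

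(c) We have $\beta(u)\preceq u$, $\rho_u(u,\beta(u))\le4$ and $D(\beta(u))\ge D(u)/100$. Apply (a). ∎

We now verify the three properties in Lemma 4.

**Proof of (P1).** Let $Q$ be the piece of a tree with root $t$. By Lemma 9(b), $t$ is $H(t)$-heavy, so $Q$ lies in the shadow of its heart. Lemma 8 gives $|Q|\le K|H(Q)|$. The root has an edge to every vertex of the heart.

Let $c=\star$. Hearts lie inside blocks, so it suffices to show that the blocks are intervals. Start with a different color on every vertex. Process the hubs in decreasing order, recoloring $I(t)$ with a color representing the tree of $t$. The final color classes are the blocks.

If $t$ is a root, no vertex of $I(t)$ has been recolored before. If $t$ has parent $u$, the vertices of $I(t)\cap I(u)$ already have the color of this tree, by the choice of $u$. In both cases recoloring the interval $I(t)$ keeps every color class an interval. ∎

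**Proof of (P2).** Suppose that two vertices of $W$ are known to $w$ and are joined by a chain of length at most 10. Then they have the same label with $w$. This is Lemma 6(c), with the pivot $p$ in the role of $y$ and with $h=w$. In particular, the statement about $H(Q)$ holds.

Let $Q$ be the piece of a tree, and let $v\in Q$ be known to $w$. Suppose that for every ancestor $t$ of $\beta(v)$, some $y_t\in B(t)$ is known to $w$. At the root take $y_t=y$. List $v$ and then the vertices $y_t$ in order up to the root. Consecutive vertices in this list are joined by chains of length at most 10, so $vw$ and $yw$ have the same label.

Consequently, if the labels differ, some ancestor $t$ of $\beta(v)$ has all pairs between $w$ and $B(t)$ erased. Let $Z=\{x\in Q:xw\in F\}$. By Lemma 9(b), $t$ is $Z$-heavy. So $v$ is in the shadow of $Z$, and Lemma 8 applies. ∎

**Proof of (P3).** Call a pair in $W$ *cut* if its ends are in different pieces. Let $\Phi$ be the number of cut pairs of $F^*$. We first show that there are $O(\Phi)$ cut edges.

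Write each edge as $uv$ with $D(u)\ge D(v)$. It has *type 1* if it is in $F^*$. Otherwise it has *type 2* if $u$ is a hub, and *type 3* if not. Edges of types 2 and 3 have no frail end. There are at most $\Phi$ cut edges of type 1.

*Type 2.* Let $uv$ be a cut edge of type 2. Then $v\in B(u)$. By Lemma 9(c), $\beta(v)$ is not in the tree of $u$, and so $\beta(v)\prec u$. We show that some ancestor $t$ of $\beta(v)$ has all pairs between $u$ and $B(t)$ erased.

We climb from $\beta(v)$, keeping a hub $t\prec u$ and a vertex $x\in B(u)$ with
$$\rho_t(t,x)\le9,\qquad D(x)\le100D(t).$$
Initially $t=\beta(v)$ and $x=v$. By Lemma 9(a), $D(t)<D(u)/2000$. In particular $u\notin B(t)$.

Suppose some $x'\in B(t)$ is known to $u$. Take a chain witnessing $\rho_t(t,x)\le 9$ and add the edge $tx'$. Let $P$ consist of $x$ and the ends of these edges. Apart from $x$, it has at most 20 vertices, each with $D\le4D(t)$. Since $D(t)\ge1$,
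$$|P\cup\Gamma(P)|\le(21+80+100)D(t)<D(u)/4\le d(u).$$
So $u$ has a neighbor $y\notin P\cup\Gamma(P)$, and $y$ is known to all of $P$ with label $c$. By Lemma 6(c) with $h=u$, the pairs $ux$ and $ux'$ have the same label. Hence $x'\in B(u)$.

Now $I(t)$ meets $I(u)$, so $t$ has a parent $t'\prec u$, and $\rho_{t'}(t',x')\le9$. Continue with $t'$ and $x'$. The climb must stop, and it stops at a hub with the required property.

Let $Z_u$ be the set of vertices that form a cut erased pair with $u$. By Lemma 9(b), the hub just found is $Z_u$-heavy. So $v$ lies in the shadow of $Z_u$. There are therefore at most $K\sum_u|Z_u|\le2K\Phi$ cut edges of type 2.

*Type 3.* Let $uv$ be any edge of type 3. Since $u$ is neither frail nor a hub, it has more than $D(u)/2$ neighbors $h$ with $D(h)>4D(u)$. Fewer than $D(u)/8$ of them are frail, since otherwise $d(u)\le8\deg_{F_1}(u)$ and $uv\in F_2$.

Each remaining $h$ has $d(h)>3D(u)>|\Gamma(u)\cup\Gamma(v)|$. So it has a neighbor that is known to both $u$ and $v$ with label $c$. By Lemma 6(c) with $P=\{u,v\}$, the pair $hv$ is an edge or is erased. At most $D(u)/8$ pairs at $v$ are erased. Hence $u$ and $v$ have more than $D(u)/4$ common neighbors $h$ with $D(h)>4D(u)$.

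In particular, every type 3 edge has $D(v)>D(u)/4$. So the edges $uh$ and $vh$ have type 1 or 2. If $uv$ is cut, then for each $h$ at least one of these two edges is cut. Thus some end $z$ of $uv$ lies in at least $D(u)/8\ge d(z)/8$ cut edges of types 1 and 2. Charge $uv$ to $z$. The number of cut edges of type 3 is then at most 16 times the number of cut edges of types 1 and 2.

*Inverted pairs.* Let $c=\star$. Let $\delta(v)$ be the distance, in positions of $(W,<)$, from $v$ to the block corresponding to its piece. The ends of an inverted pair $u,v$ are at most $\delta(u)+\delta(v)$ positions apart. Charging the end with larger $\delta$, there are at most $4\sum_v\delta(v)$ inverted pairs. This is a crude form of the Diaconis–Graham inequality [11].

Let $Z'_v$ be the set of vertices of $\Gamma(v)$ outside the piece of $v$. By the bound on cut edges, $\sum_v|Z'_v|=O(\Phi)$. So it suffices to prove $\delta(v)\le K|Z'_v|$.

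Suppose $\delta(v)>0$ and put $t=\beta(v)$. Then $\alpha(v)\ne t$, so $v$ is not frail. By symmetry assume that $v$ lies to the left of the block of the tree of $t$. Let $x$ be any of the $\delta(v)$ vertices from $v$ up to, but not including, this block. The interval $I(t)$ contains $v$ and $H(t)$, so it contains $x$. Hence $\alpha(x)\prec t$, and $\alpha(x)$ is in another tree.

Climb from $\alpha(x)$. As long as the current interval meets $I(t)$, the current hub has a parent that precedes $t$. So we reach a hub $t'\prec t$ with $I(t')\cap I(t)=\emptyset$. The block of $x$ contains $H(t')$ and lies to the left of $H(t)$. Therefore $I(t')$ is to the left of $I(t)$. Consecutive intervals on the climb intersect, so some ancestor $t_1\prec t$ of $\alpha(x)$ has $v\in I(t_1)$. By the definition of $\beta(v)$, we have $D(v)>100D(t_1)$.

Let $x'\in B(t_1)$. Take a chain witnessing $\rho_{t_1}(t_1,v)\le4$, add the edge $t_1x'$, and let $P$ be the set of ends of these edges. Then $|P|\le10$ and
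$$|P\cup\Gamma(P)|\le50D(t_1)<3D(v)/4\le d(v).$$
So $v$ has a neighbor outside $P$ that is known to all of $P$ with label $c$. Lemma 6(c) gives $v\notin M$, and then Lemma 6(b) gives $x'\in\Gamma(v)$.

We have shown that $B(t_1)\subseteq\Gamma(v)$. By Lemma 9(b), $t_1$ is $Z'_v$-heavy. So all $\delta(v)$ vertices $x$ lie in the shadow of $Z'_v$, and Lemma 8 gives $\delta(v)\le K|Z'_v|$. ∎

The construction uses only degree counts and shortest paths, so it takes polynomial time. This completes the proof of Lemma 4, and with it the proof of Theorem 1.

## 5 A lower bound for FIT-DECOMPOSABLE

The PTAS for linear orders does not extend to tournaments with draws, unless P = NP.

**Theorem 2** *Unweighted cograph editing is APX-hard, and so is editing a tournament with draws into a series-parallel order.*

We use the standard correspondence between dominating sets and star forests. If a graph $G$ has domination number $\gamma(G)$, then its largest star forest has $\mathrm{sf}(G)=|V(G)|-\gamma(G)$ edges.

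**Lemma 10** *If $G$ has maximum degree at most 3 and girth at least 11, its distance from the nearest cograph is $|E(G)|-\mathrm{sf}(G)$.*

**Proof.** Star forests are cographs, which gives the upper bound. For a cograph $G^*$ on $S\subseteq V(G)$, define its *gain* as $|E(G^*)\cap E(G)|-|E(G^*)\setminus E(G)|$. We show by induction that $G[S]$ has a star forest with at least this many edges.

Let the root of $G^*$ have sides of sizes $a\le b$, with $e$ edges of $G$ between them. If $G^*$ has no edges between the sides, or if $2e\le ab$, these pairs do not increase the gain. We then combine the star forests of the two sides.

Otherwise $ab/2<e\le3a$. So $b\le5$, and $G[S]$ is a forest. The gain is at most
$$(a+b-1)-(ab-e)=e-(a-1)(b-1)\le e-(a-1).$$
At least $e-(a-1)$ vertices of the side of size $b$ have a neighbor in the other side. Keeping one such edge at each of them gives the required star forest. ∎

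**Proof of Theorem 2.** Minimum dominating set is APX-hard on cubic graphs [2]. Let $G_0$ be cubic with $N$ vertices. Obtain $G$ by replacing every edge with a path of length four. Then $G$ is bipartite, has girth at least 12, and has $11N/2$ vertices and $6N$ edges.

Each replacement raises the domination number by exactly one. In one direction, one new vertex suffices to extend a dominating set. In the other direction, a dominating set contains at least one of the three new vertices. If it contains exactly one, delete that vertex. If it contains more, replace them by an end of the old edge.

Hence $\gamma(G)=\gamma(G_0)+3N/2$, and by Lemma 10 the optimum for $G$ is $2N+\gamma(G_0)$. All these steps are constructive, and $\gamma(G_0)\ge N/4$. So a $(1+\epsilon)$-approximation for cograph editing gives a $(1+9\epsilon)$-approximate dominating set of $G_0$.

For the second statement, let every edge of $G$ be won by its end in one fixed side of the bipartition, and let all other pairs be drawn. The decisive pairs of a series-parallel order form a cograph. Conversely, every star forest of $G$ is a series-parallel order under this orientation. The two instances therefore have the same optimum, and the same reduction applies. ∎

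## 6 Conclusions and open problems

Series-parallel ranking and cograph editing are APX-complete when all pairs have equal weight. The ratio obtained by following the constants in our proof is of the order of $10^{20}$, and the erasure step examines all sets of at most 217 vertices. The result therefore settles the approximability class of these problems but does not give a practical algorithm. A small ratio and a fast implementation remain open.

Our algorithm may change an outcome in either direction, so it says nothing about the versions of cograph editing that allow only deletions or only insertions. It also treats only one kind of decisive outcome. Finally, we do not know whether the nearest partial order of dimension two can be approximated within a constant factor.
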